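# Incentivized Exploration Wherever Thompson Sampling Works: A Logarithmic Price for General Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized exploration, a learning algorithm recommends actions to myopic Bayesian agents, and each agent must want to follow her recommendation. Existing guarantees either treat one model at a time or lose factors that are often exponentially large.

We show that incentives are cheap in every problem covered by the standard analyses of Thompson Sampling. Suppose the planner may dictate actions only on a private event of probability $\epsilon$. Then a myopic algorithm is exactly incentive-compatible in all other recommendations, and matches the regret bound of Thompson Sampling up to a factor $O(\log(1/\epsilon))$. This factor does not depend on the prior, the number of actions, the feedback, or how rewards vary across agents. It is optimal up to a $\log\log(1/\epsilon)$ factor. Nothing needs to be dictated if each potentially optimal action can be recommended with strict incentives, even with exponentially small probability. As a consequence, a structured bandit class is learnable with incentives on all subsets of actions if and only if it is learnable on all of them without incentives.

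## 1 Introduction

A platform that recommends routes, treatments or products learns only from what its users try. The users care about their own outcomes and may refuse a recommendation that looks like an experiment. However, the platform knows the past outcomes and the users do not. A user may therefore accept an occasional experiment that she cannot tell apart from good advice.

*Incentivized exploration* [4, 12, 13] formalizes this situation as a bandit problem in which recommendations must be Bayesian incentive-compatible (*BIC*). Mansour, Slivkins and Syrgkanis [13] make any bandit algorithm BIC, at a multiplicative cost that can be exponential in the number of arms. Sellke and Slivkins [23] ask for the true *price of incentives*. For independent arms, they show that Thompson Sampling is BIC after a warm start, and they determine how long the warm start takes. They also propose Thompson Sampling as a route to correlated priors and to large structured problems.

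Subsequent work follows this route model by model: combinatorial semi-bandits [10, 22], linear bandits [21, 22], and correlated priors and linear contexts with exogenous warm-up data [11]. Reinforcement learning is treated by a different method in [24]. The warm start is a serious obstacle. It can take time exponential in the strength of the prior [23] or in the dimension [22]. A polynomial bound is known for linear bandits on the unit ball, where the resulting end-to-end algorithm is approximately BIC [21]. For changing rewards, [17] obtains approximate incentives when the change is slow and agents are unsure of their arrival times.

**Our scope.** We ask for the price of incentives in a general decision problem. We allow any prior, any finite action set and any feedback. Rewards may vary arbitrarily from one agent to the next, and agents know exactly when they arrive.

Some assumption is needed to start exploration, since for some priors no BIC algorithm ever tries a second action [13, 23]. We isolate this issue as follows. Before the first round, the planner privately tosses a coin of bias $\epsilon$. On heads, which we call the *pilot event*, it may dictate actions, for example by paying the agents. All other recommendations must be exactly BIC. We think of $\epsilon$ as extremely small, so the pilot almost never takes place. The agents merely know that it might have.

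**Our results: a general reduction.** The standard analyses of Thompson Sampling bound its one-round error by an exploration bonus and then bound the sum of the bonuses. We call such a pair of bounds a *certificate*, and write $R_{\mathtt{TS}}$ for the resulting regret bound. Given any certificate, we construct an algorithm that is BIC with an $\epsilon$-pilot and has Bayesian regret at most
$$2\log_2(16/\epsilon)\cdot R_{\mathtt{TS}}.$$
This covers correlated arms, linear bandits with changing action sets, contextual bandits with general regression classes, classes of bounded eluder dimension, and tabular reinforcement learning, each under every prior.

**Our results: no payments.** Suppose some BIC algorithm can, after $T_0$ rounds, recommend each potentially optimal action with incentive slack $\sigma$. Then the pilot can be removed, and the regret is $T_0+1+O(\log(T/\sigma))\,R_{\mathtt{TS}}$. Hidden exploration [13] pays a factor of order $1/\sigma$ for such slack. For example, we obtain regret $\widetilde O(d^2M\sqrt T)$ in every combinatorial semi-bandit with $d$ atoms and independent Beta priors with parameters in $[1,M]$.

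**Tightness and characterization.** We prove that a factor $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ is unavoidable. We also show that certificates are not a restrictive assumption for structured bandits. If a reward class can be learned on every subset of its actions, by whatever algorithms, then it has a certificate with polynomially related parameters. Hence it can be learned on every subset with incentives as well.

**Our techniques.** The algorithm draws a secret weight for the exploration bonus, once, from a heavy-tailed distribution. In each round it maximizes reward plus weighted bonus subject to the BIC constraints of that round. The exponential growth of exploration, which is scheduled explicitly in [23], is left to this optimization.

The analysis treats the Lagrange multipliers of the BIC constraints as the jump rates of a Markov chain on actions. This view is classical for correlated equilibria [9, 14] and swap regret [1], where one plays a stationary distribution of the chain. A stationary distribution gives no control over reward. We instead start the chain at a good action and stop it at a random time. The reward lost along the chain then reappears exactly as incentive slack in the Lagrangian. We split the running time into dyadic scales and give each scale its own copy of Thompson Sampling. The slack telescopes across scales, and each copy loses only its own regret. Related telescoping arguments appear in work on swap regret [5, 16, 25].

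**Further discussion.** We keep the usual assumptions of a common prior, rational agents and commitment; see [3] for agents with outside information. The pilot resembles the background learning of [4], and is a very sparing use of the payments studied in [7].

Our bounds concern Bayesian regret. They do not conflict with the exponential lower bounds in [22, 23], which concern the time needed to explore everything almost surely. For a fixed prior and $T\to\infty$, the additive guarantees of those papers are stronger where they apply. We make no claim of computational efficiency.

**Open questions.** Can our per-round optimization be carried out efficiently when posterior sampling is efficient? Can the $\log\log(1/\epsilon)$ gap be closed? What is the price of incentives in problems that are easy only because of their particular action set, such as convex bandits?

**Map of the paper.** Section 3 proves the reduction and Section 4 removes the pilot. Section 5 contains the lower bound and the characterization. Section 6 extends the reduction to other learning algorithms. Appendix A derives certificates for standard models.

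## 2 Preliminaries

**Problem formulation.** There are $T\ge2$ rounds and a finite action set $\mathcal A$. A state $\theta$ is drawn from a prior $\mathcal P$. In round $t$, the planner recommends an action $A_t$ to a new agent. Playing action $a$ produces an outcome whose law, given $\theta$ and the past, depends only on $(t,\theta,a)$. The outcome includes a reward in $[0,1]$ with mean $\mu_t(a)=\mu_{t,\theta}(a)$. States and outcomes lie in standard Borel spaces.

The planner sees all outcomes. Agent $t$ knows the problem, the algorithm and $t$, but sees no earlier recommendations or outcomes. The dependence on $t$ accommodates any sequence of public contexts. A problem without such dependence is *stationary*.

An algorithm is *BIC* if, assuming that earlier agents comply,
$$\mathbb E\big[(\mu_t(a)-\mu_t(a'))\cdot\mathbf 1\{A_t=a\}\big]\ge0\qquad\text{for all }t,a,a'.\tag{2.1}$$
Its *regret* is $\mathbb E\sum_{t\le T}\big(\max_a\mu_t(a)-\mu_t(A_t)\big)$.

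**Pilots.** An algorithm with an *$\epsilon$-pilot* starts by privately sampling an event of probability at most $\epsilon$, independently of $\theta$. On this event, and only then, it may dictate the action in any rounds it chooses. A payment of $1$ for compliance is enough to dictate an action. The algorithm is *BIC with an $\epsilon$-pilot* if (2.1) holds with the indicator $\mathbf 1\{A_t=a\text{ and round }t\text{ is not dictated}\}$. Regret counts all rounds.

**Conventions.** Let $\mathcal H_t$ be the history of actions and outcomes before round $t$. The posterior of $\theta$ given $\mathcal H_t$ depends neither on the algorithm nor on its private randomness. Let $\hat\mu_t(a)$ and $v_t(a)$ be the posterior mean and variance of $\mu_t(a)$. Ties are broken by a fixed order on $\mathcal A$. Matrices act on functions on $\mathcal A$ as on column vectors.

**Thompson Sampling.** A *posterior sample* $\tilde\theta$ in round $t$ is a fresh draw from the posterior, and we write $\tilde\mu_t=\mu_{t,\tilde\theta}$. The pairs $(\tilde\theta,\mathcal H_t)$ and $(\theta,\mathcal H_t)$ have the same law, and $\tilde\theta$ is independent of $\theta$ given $\mathcal H_t$. Thompson Sampling plays the maximizer of $\tilde\mu_t$.

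**Definition 2.1.** Let $B>0$ and $\delta\ge0$. A *$(B,\delta)$-certificate* consists of bounded bonuses $b_t(a)\ge0$, determined by $\mathcal H_t$, that have the following two properties under every algorithm.

(C1) Let $y$ be any measurable map from states to distributions on $\mathcal A$. Let $\tilde\theta$ be a posterior sample in round $t$, and let $\tilde A\sim y(\tilde\theta)$. Then
$$\mathbb E\big[\tilde\mu_t(\tilde A)-\mu_t(\tilde A)\big]\le\sqrt{\mathbb E\,b_t(\tilde A)}+\delta.$$

(C2) $\mathbb E\sum_{t\le T}b_t(A_t)\le B$.

The left-hand side of (C1) also equals $\mathbb E[\tilde\mu_t(\tilde A)-\hat\mu_t(\tilde A)]$. When $y$ selects the best action, it is the one-round regret of Thompson Sampling. By Cauchy–Schwarz, Thompson Sampling has regret at most
$$R_{\mathtt{TS}}:=\sqrt{BT}+\delta T.$$
This definition abstracts the arguments in [19, 20, 26]. The bonus is typically a squared confidence width or a multiple of the posterior variance.

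## 3 Incentivized Exploration via Random Bonuses

We show that every certificate yields a BIC algorithm.

**Theorem 3.1.** *Consider any problem with a $(B,\delta)$-certificate, and any $\epsilon\in(0,1]$. Algorithm 1 below is BIC with an $\epsilon$-pilot, and its regret is at most $2\log_2(16/\epsilon)\cdot R_{\mathtt{TS}}$.*

**Remark 3.2.** For $\epsilon=T^{-10}$, the price of incentives is a factor $O(\log T)$. With probability at least $1-T^{-10}$ nobody is ever paid.

**Corollary 3.3.** *In each model below and for every prior, some algorithm is BIC with an $\epsilon$-pilot and has regret $O(R\log(2/\epsilon))$.*

*(a) Stationary $K$-armed bandits: $R=\sqrt{KT}\log(KT)$.*

*(b) Linear bandits, $\mu_t(a)=\langle\theta,x_{t,a}\rangle$ with arbitrary $x_{t,a}\in\mathbb R^d$: $R=d\sqrt{T\log T}$.*

*(c) Contextual bandits, $\mu_t(a)=f(z_t,a)$ with arbitrary contexts $z_t$, $K$ arms, and $f$ in a finite class $\mathcal F$: $R=\sqrt{KT\log|\mathcal F|}$.*

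*(d) The same model with any number of arms and any class $\mathcal F$ that has eluder dimension $d\ge1$ and sup-norm covering number $N$ at scale $1/T$: $R=\sqrt{dT\log(NT)\log T}$.*

*(e) Episodic reinforcement learning with $S$ states, $K$ moves, $H$ steps, a fixed initial state and per-step rewards in $\{0,1/H\}$: $R=\widetilde O(HS\sqrt{KT})$.*

In (e), each agent runs one episode, and $\mathcal A$ consists of all deterministic policies that may depend on the episode so far. Thus BIC also rules out deviations in mid-episode. The corollary is proved in Appendix A.

### 3.1 The algorithm

Set $L=\lceil\log_2(4/\epsilon)\rceil$ and $\gamma=\sqrt{T/B}$. Define weights that sum to one:
$$p_0=\tfrac43\,2^{-L},\qquad p_j=\tfrac23\,2^{j-L}\quad(1\le j<L),\qquad p_L=\tfrac13.\tag{3.1}$$
The algorithm has a secret *level* $J\in\{0,\dots,L\}$, and $\mathbb E_j$ denotes expectation given $J=j$. A *policy* $\pi$ for round $t$ maps $(J,\mathcal H_t)$ to a distribution on actions. With $A\sim\pi(J,\mathcal H_t)$, define
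$$\Phi_t(\pi)=\sum_{j=0}^Lp_j\,\mathbb E_j[\mu_t(A)]+\gamma\sum_{j=1}^L\mathbb E_j[b_t(A)],$$
$$S_t^{a,a'}(\pi)=\sum_{j=0}^Lp_j\,\mathbb E_j\big[(\mu_t(a)-\mu_t(a'))\cdot\mathbf 1\{A=a\}\big].$$
These functionals are determined by the problem and the policies of earlier rounds. They do not depend on the realized history.

> **Algorithm 1 (RandomBonus).**
>
> 1. Draw $J$ with $\Pr[J=0]=\frac{2p_0}{1+p_0}$ and $\Pr[J=j]=\frac{p_j}{1+p_0}$ for $j\ge1$. The pilot event is $\{J=0\}$.
> 2. In each round $t$:
>    - Let $\pi_t$ maximize $\Phi_t(\pi)$ subject to $S_t^{a,a'}(\pi)\ge0$ for all $a,a'$.
>    - If $J=0$ and a fresh fair coin lands heads, dictate the Thompson Sampling action.
>    - Otherwise, recommend $A_t\sim\pi_t(J,\mathcal H_t)$.

In effect, level $j\ge1$ gives the bonus a weight of $\gamma/p_j$. Rare levels value exploration the most.

The maximizer $\pi_t$ exists. Policies form a convex, weak\*-compact subset of $L^\infty$, and $\Phi_t$ and $S_t^{a,a'}$ are continuous linear functionals on it. So the achievable vectors $(\Phi_t,S_t)$ form a compact convex set. The policy that maximizes $\hat\mu_t$ is feasible.

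The pilot event has probability at most $2p_0\le\epsilon$. For each $j$, the event that $J=j$ and round $t$ is not dictated has probability $p_j/(1+p_0)$, and the fresh coin is independent of $(\theta,\mathcal H_t)$. So the constraints $S_t\ge0$ are exactly the BIC constraints. It remains to bound the regret.

### 3.2 Proofs

Fix a round and drop the index $t$. Fix multipliers $\lambda_{a,a'}\ge0$, and define a matrix $\Lambda$ by
$$(\Lambda f)(a)=\sum_{a'}\lambda_{a,a'}\,\big(f(a)-f(a')\big).$$
The Lagrangian of the round is
$$\Phi(\pi)+\sum_{a,a'}\lambda_{a,a'}S^{a,a'}(\pi)=\sum_{j=0}^Lp_j\,\mathbb E_j[(\mu+\Lambda\mu)(A)]+\gamma\sum_{j=1}^L\mathbb E_j[b(A)].\tag{3.2}$$

The matrix $-\Lambda$ generates a continuous-time Markov chain. Hence $P_u:=\exp(\Lambda\ln(1-u))$ is a stochastic matrix for each $u\in[0,1)$. Put $V_u=(1-u)P_u$ and $V_1=0$. Then $V$ is continuous on $[0,1]$, $V_0=I$, and
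$$\frac{d}{du}V_u=-P_u(I+\Lambda).\tag{3.3}$$

We divide $[0,1]$ among the levels using random thresholds. Fix an exponent $m\ge2$. This section uses $m=2$, and Section 6 uses a larger value. Let $Z\in[0,1]$ satisfy $\Pr[Z\le z]=z^m$, let $c_j=2^{j-L}$, and put
$$\xi_0=0,\qquad\xi_j=c_jZ\quad(1\le j\le L),\qquad\xi_{L+1}=1.$$
Define the deterministic objects
$$k_j(u)=\Pr[\xi_j\le u<\xi_{j+1}],\qquad p_j=\int_0^1k_j(u)\,du,\qquad W_j=\mathbb E[V_{\xi_j}].$$
Since $p_j=\mathbb E[\xi_{j+1}-\xi_j]$ and $\mathbb E Z=\frac m{m+1}$, these weights agree with (3.1) when $m=2$. Let $\nu_j$ be the density of $\xi_j$. For $1\le j\le L$ and $0<u<c_j$, we have
$$p_j\le\tfrac m{m+1}\,c_j,\qquad\nu_j(u)=m\,u^{m-1}/c_j^m,\qquad k_j(u)\ge\tfrac34\,(u/c_j)^m.\tag{3.4}$$

The next lemma replaces the Lagrangian, whose coefficients are unbounded, by $L+1$ ordinary regret terms.

**Lemma 3.4.** *Suppose that at level $j$ the planner picks an action $X_j$ in any way, independently draws $u$ with density $k_j/p_j$, and recommends $A\sim P_u(X_j,\cdot)$. Then*
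$$\sum_{j=0}^Lp_j\,\mathbb E_j[(\mu+\Lambda\mu)(A)]\ \ge\ \mathbb E\big[\max_a\mu(a)\big]-\sum_{j=0}^Le_j,$$
*where $e_j=\mathbb E_j\big[\max_a(W_j\mu)(a)-(W_j\mu)(X_j)\big]$.*

*Proof.* By (3.3) and Fubini's theorem,
$$\int_0^1k_j(u)\,P_u(I+\Lambda)\,du=\mathbb E\int_{\xi_j}^{\xi_{j+1}}P_u(I+\Lambda)\,du=W_j-W_{j+1}.$$
Let $G_j=\mathbb E[\max_a(W_j\mu)(a)]$. This expectation is unchanged by conditioning on the level, because $J$ is independent of $\theta$. Therefore
$$p_j\,\mathbb E_j[(\mu+\Lambda\mu)(A)]=\mathbb E_j\big[(W_j\mu)(X_j)-(W_{j+1}\mu)(X_j)\big]\ge G_j-e_j-G_{j+1}.$$
Sum over $j$, and use $W_0=I$ and $W_{L+1}=0$. ∎

We now choose $X_j$ by posterior sampling. Let $\rho_t=\mathbb E_0[\max_a\mu_t(a)-\mu_t(A^{\mathtt{TS}}_t)]$, where $A^{\mathtt{TS}}_t$ is the Thompson Sampling action given $\mathcal H_t$.

**Lemma 3.5.** *In each round, $\Phi_t(\pi_t)\ge\mathbb E[\max_a\mu_t(a)]-\rho_t-L(\delta+1/\gamma)$.*

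*Proof.* The achievable set is compact and convex, so the minimax theorem applies to the Lagrangian. It therefore suffices to find, for each $\lambda\ge0$, a policy for which (3.2) is at least the claimed bound.

Use the policy of Lemma 3.4 with $m=2$ and $X_j=x_j(\tilde\theta)$. Here $\tilde\theta$ is a posterior sample and $x_j(\theta)$ maximizes $W_j\mu_\theta$. Since $\tilde\theta$ has law $\mathcal P$ at every level,
$$e_j=\mathbb E_j\big[(W_j(\tilde\mu-\mu))(X_j)\big].$$
In particular, $e_0=\rho_t$.

Fix $j\ge1$ and let $\beta_j(u)=\mathbb E_j[(P_ub)(X_j)]$. Conditioned on $J=j$, Algorithm 1 is itself an algorithm. So (C1) applies with $y(\theta)=P_u(x_j(\theta),\cdot)$, and
$$e_j=\int_0^{c_j}\nu_j(u)(1-u)\,\mathbb E_j\big[(P_u(\tilde\mu-\mu))(X_j)\big]\,du\ \le\ \delta+\int_0^{c_j}\nu_j(u)\sqrt{\beta_j(u)}\,du.$$
By (3.4), $\int_0^{c_j}\nu_j^2/k_j\le16/(3c_j)\le4/p_j$. By the definition of the policy, $\int_0^1k_j\beta_j=p_j\,\mathbb E_j[b(A)]$. Cauchy–Schwarz now gives
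$$e_j\le\delta+2\sqrt{\mathbb E_j[b(A)]}\le\delta+1/\gamma+\gamma\,\mathbb E_j[b(A)].$$
Substitute this into Lemma 3.4. The bonus terms cancel against those in (3.2). ∎

*Proof of Theorem 3.1.* With $A\sim\pi_t(J,\mathcal H_t)$, the regret in round $t$ equals
$$\frac1{1+p_0}\Big(p_0\,\rho_t+\mathbb E\big[\max_a\mu_t(a)\big]-\sum_{j=0}^Lp_j\,\mathbb E_j[\mu_t(A)]\Big).$$
By Lemma 3.5, this is at most
$$\rho_t+L(\delta+1/\gamma)+\gamma\sum_{j=1}^L\mathbb E_j[b_t(A_t)].$$
Level $0$ plays $A_t^{\mathtt{TS}}$ whenever the fair coin lands heads. So (C1) gives $\rho_t\le\delta+\sqrt{2\,\mathbb E_0[b_t(A_t)]}$.

Sum over $t$ and apply (C2) at each level. The regret is at most
$$\delta T+\sqrt{2BT}+L\,(\delta T+T/\gamma+\gamma B)\le2(L+1)\,R_{\mathtt{TS}}.$$
Finally, $L+1\le\log_2(16/\epsilon)$. ∎

## 4 Removing the Pilot

We return to the standard model, in which no action can be dictated. The pilot is so rare that a tiny amount of incentive slack can hide it.

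We use a variant of the padding property from [23]. For $\sigma\in(0,1]$, call a BIC algorithm *$(T_0,\sigma)$-padded* if
$$\mathbb E\big[(\mu_t(a)-\mu_t(a'))\cdot\mathbf 1\{A_t=a\}\big]\ge\sigma\,\mathbb E\big[(\mu_t(a')-\mu_t(a))_+\big]\tag{4.1}$$
for all $t>T_0$, all $a'$, and all $a$ that are the best action in round $t$ with positive probability. A padded algorithm need not have low regret.

**Theorem 4.1.** *Suppose a problem has a certificate and a $(T_0,\sigma)$-padded algorithm. Then some BIC algorithm, with no pilot, has regret at most*
$$T_0+1+2\log_2(16T/\sigma)\cdot R_{\mathtt{TS}}.$$

**Remark 4.2.** For stationary problems, padding is necessary up to ties. Suppose each potentially optimal action is recommended with strict incentives by some BIC algorithm in some round. Let each such algorithm repeat its recommendation from that round forever. A uniform mixture of these algorithms is padded. Conversely, regret is linear if some action is uniquely optimal with positive probability and no BIC algorithm ever recommends it.

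*Proof of Theorem 4.1.* Run the padded algorithm for $T_0$ rounds. With probability $1/T$, continue it to the end. Otherwise run Algorithm 1 on the remaining rounds with $\epsilon=\sigma/T$, presenting its dictated actions as ordinary recommendations. The proof of Theorem 3.1 is unaffected by the initial rounds, which gives the regret bound.

Fix $t>T_0$ and actions $a,a'$, and consider the left-hand side of (2.1). The undictated recommendations of Algorithm 1 contribute a nonnegative amount.

The event that round $t$ is dictated is independent of $\theta$ and has probability at most $\epsilon$. So it contributes at least $-\epsilon\,\mathbb E[(\mu_t(a')-\mu_t(a))_+]$. It contributes zero unless $a$ is the best action with positive probability, since dictated actions come from Thompson Sampling. In that case, (4.1) shows that the continued padded algorithm offsets the loss. ∎

Here is an example. In a *combinatorial semi-bandit*, $\mathcal A$ is a family of subsets of $d$ atoms. Playing $a$ reveals an independent Bernoulli$(\theta_i)$ sample for each $i\in a$. The reward is the sum of these samples divided by $d$.

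**Corollary 4.3.** *Let the $\theta_i$ have independent Beta priors with parameters in $[1,M]$, for an integer $M$. For every family $\mathcal A$, some BIC algorithm with no pilot has regret $\widetilde O(d^2M\sqrt T)$.*

By contrast, sampling every atom almost surely can take $2^{\Omega(M)}$ rounds, even when $\mathcal A$ consists of two singletons [23].

*Proof.* Let $T_0=2d^2M^2$. We may assume $T>T_0$, since otherwise any regret is at most $\sqrt{T_0T}$. Recommend the greedy action $\arg\max\hat\mu_t$ through round $T_0+1$, and then repeat the last recommendation. This is BIC, and we show that it is padded.

Only inclusion-maximal sets can be optimal with positive probability. Fix such a set $a$. Let $E$ be the event that in the first $T_0$ rounds all samples from atoms in $a$ equal $1$ and all other samples equal $0$. Both $\mathbb E[\theta_i^{T_0}]$ and $\mathbb E[(1-\theta_i)^{T_0}]$ are at least $\binom{T_0+M}{M}^{-1}$. Hence $\Pr[E]\ge(T_0+1)^{-dM}$.

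On $E$, atoms in $a$ always have posterior mean at least $1/(2M)$. If greedy plays $a'\ne a$, then $a\setminus a'$ is nonempty, so some atom of $a'\setminus a$ has posterior mean at least $1/(2dM)$. After $n$ zeros, an atom has posterior mean at most $M/(n+2)$. So each atom accounts for fewer than $2dM^2$ such rounds, and greedy plays $a$ by round $T_0$.

Each play of $a$ up to round $T_0$ raises the posterior mean of each of its atoms by at least $(2M+T_0)^{-2}\ge(2T_0)^{-2}$. So greedy keeps playing $a$, and in round $T_0+1$ it leads every other action by at least $1/(4dT_0^2)$. All other histories contribute nonnegatively to (4.1).

Thus (4.1) holds with $\log(1/\sigma)=O(dM\log(2dM))$. Apply Theorem 4.1 with the certificate for Corollary 3.3(b). ∎

## 5 The Optimal Price of Incentives

### 5.1 Lower bound

The factor in Theorem 3.1 is optimal up to a factor $O(\log\log(1/\epsilon))$.

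**Theorem 5.1.** *Let $D\ge2$ be an integer, and suppose $\epsilon\le D^{-4D}$, $T\ge D^2$ and $0<B\le4T/(9D^2)$. There is a problem with a $(B,0)$-certificate in which every algorithm that is BIC with an $\epsilon$-pilot has regret at least $\frac D5\sqrt{BT}$.*

The example is a sequence of bets. Learning how to win one bet requires taking the next one, and incentives unravel from the last bet to the first.

*Proof.* Let $\eta=\sqrt{B/(4T)}\le1/(3D)$ and $q=D^2/T$. The state $\theta$ is a uniformly random $T\times D$ matrix of signs. An action is a string $x$ of signs, of length $|x|\in\{0,\dots,D\}$. Its reward is exactly
$$\mu_t(x)=\tfrac12+\eta\sum_{i\le|x|}\big(x_i\theta_{t,i}-\tfrac12\big)\in[0,1].$$
With probability $q$, the outcome also reveals all columns of $\theta$ with index less than $|x|$. Let $\kappa_t\le D-1$ be the number of columns revealed before round $t$. Given $\mathcal H_t$, the entries $\theta_{t,i}$ with $i>\kappa_t$ are uniform, because past rewards involve only past rows.

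*The certificate.* We have $|\mu_t(x)-\hat\mu_t(x)|\le\eta(|x|-\kappa_t)_+$, and likewise for $\tilde\mu_t$. So (C1) holds with $\delta=0$ and $b_t(x)=\eta^2(|x|-\kappa_t)_+^2$.

Let $g_t=(|A_t|-1-\kappa_t)_+$. Then $\mathbb E[\kappa_{t+1}-\kappa_t]=q\,\mathbb E[g_t]$, so $\mathbb E\sum_tg_t\le D/q$. Since $b_t(A_t)\le2\eta^2(1+Dg_t)$, the expected total bonus is at most $2\eta^2(T+D^2/q)=B$.

*The unraveling.* Let $E_{t,i}$ be the union of the pilot event and $\{\kappa_t\ge i\}$. These events increase with $t$. Put $z_i=\Pr[E_{T,i}]$, so that $z_D\le\epsilon$.

Fix $1\le i<D$, and consider the deviation that truncates each recommended string to its first $i$ letters. On $E_{t,i+1}$, complying gains at most $\eta D/2$ over this deviation. Off $E_{t,i+1}$, the round is not dictated and each letter after the $i$-th loses $\eta/2$ in conditional expectation. So BIC implies
$$\Pr\big[\,|A_t|>i\text{ and not }E_{t,i+1}\big]\le D\,z_{i+1}.$$
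Column $i$ can be revealed only when $|A_t|>i$, and then with probability $q$. Summing over rounds,
$$z_i\le\epsilon+TqD\,z_{i+1}=\epsilon+D^3z_{i+1}.$$
By induction, $z_1\le\epsilon(1+D^3)^{D-1}\le\epsilon D^{4(D-1)}\le1/16$.

So in each round, $\kappa_t=0$ with probability at least $15/16$. The conditional expected reward is then at most $1/2$, while the best reward is always $1/2+\eta D/2$. The regret is at least $\frac{15}{32}\eta DT\ge\frac D5\sqrt{BT}$. ∎

### 5.2 A characterization for structured bandits

Fix a finite class $\mathcal F\subset[0,1]^{\mathcal A}$ with $|\mathcal F|\ge2$. Consider stationary bandits with Bernoulli rewards, mean reward function in $\mathcal F$, and no other feedback. A *subproblem* consists of a nonempty subset of $\mathcal A$ and a prior on $\mathcal F$.

Let $N(\Delta)$ be the smallest horizon $n$ at which every subproblem admits an algorithm with regret at most $\Delta n$, ignoring incentives. Define $N_\epsilon(\Delta)$ in the same way for algorithms that are BIC with an $\epsilon$-pilot.

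**Theorem 5.2.** *Let $\Delta,\epsilon\in(0,1]$ and $\alpha=\Delta/(6\log_2(16/\epsilon))$. Then*
$$N(\Delta)\le N_\epsilon(\Delta)\le O\big(N(\alpha/5)^6\,\alpha^{-12}\log|\mathcal F|\big).$$

Thus, for classes with polynomially bounded $\log|\mathcal F|$, polynomial learnability of all subproblems is the same with and without incentives. This holds even for exponentially small $\epsilon$.

**Remark 5.3.** It is essential to consider subsets of actions. Take $n$ arms of mean $1/2$, except for one uniformly random arm of mean $1$. Add $\lceil\log_2n\rceil$ arms whose means, $0$ or $1/4$, encode the index of the good arm. Without incentives, the regret is polylogarithmic in $n$ and $T$. But the added arms are strictly dominated, so they are never played off the pilot event. For $\epsilon\le1/2$, the regret with incentives is $\Omega(\min(n,T))$.

The proof shows that a failure of (C1) produces a configuration like those defining the star number [6, 8].

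*Proof of Theorem 5.2.* The first inequality is immediate. For the second, let $n=N(\alpha/5)$ and $\Gamma=1600\,n^3\alpha^{-5}$. We claim that every subproblem satisfies (C1) with $b_t=\Gamma^2v_t$ and $\delta=2\alpha$.

Given the claim, Lemma A.2 yields (C2) with $B=2\Gamma^2\ln|\mathcal F|$. For $T=\lceil B/\alpha^2\rceil$ we have $R_{\mathtt{TS}}\le3\alpha T$, and Theorem 3.1 gives regret at most $\Delta T$.

To prove the claim, condition on $\mathcal H_t$. Write $(f,a)=(\tilde\mu_t,\tilde A)$ and $g=\hat\mu_t$. Let $(f',a')$ be an independent copy of $(f,a)$, and put
$$e=\mathbb E|f(a')-g(a')|\le\sqrt{\mathbb E\,v_t(a)}.$$
It suffices to show $\mathbb E[f(a)-g(a)]\le2\alpha+\Gamma e$, since (C1) then follows by Jensen's inequality over histories. Suppose this fails. Then $e<1/\Gamma$ and $\Pr[f(a)\ge g(a)+\alpha]>\alpha$.

Split $[0,1]$ into at most $5/\alpha$ intervals of length at most $\alpha/4$. For one such interval $I$, the event $\{f(a)\ge g(a)+\alpha,\ g(a)\in I\}$ has probability at least $\alpha^2/5$. Draw $4n$ independent pairs $(f_k,a_k)$ conditioned on this event. Then
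$$\mathbb E\sum_{k\ne l}|f_k(a_l)-g(a_l)|\le16n^2\cdot25\,\alpha^{-4}e\le\alpha/(4n).$$
Fix a realization in which the sum is at most $\alpha/(4n)$. For $k\ne l$ we have $f_k(a_k)-f_k(a_l)\ge\alpha/2$. In particular, the actions $a_k$ are distinct.

Consider the subproblem with these $4n$ actions and reward function $f_k$ for a uniformly random $k$. Take any algorithm, and first run it for $n$ rounds with Bernoulli$(g)$ rewards. This run plays $a_k$ with probability at most $1/4$. It can be coupled with the run under $f_k$ so that the two agree until $a_k$ is played, except with probability $n\cdot\alpha/(4n)\le1/4$.

So under $f_k$ the best action is never played with probability at least $1/2$. The regret is at least $\alpha n/4$, contradicting $n=N(\alpha/5)$. ∎

## 6 Extension to Other Learning Algorithms

Lemma 3.4 does not use posterior sampling. At the cost of a factor $\log T$, it applies to any algorithm that tolerates changing action sets, whatever its regret rate.

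A *menu learner* works as follows. In each round it is either told to skip or is given a finite menu of distributions on $\mathcal A$. It picks a distribution and observes an action drawn from it, together with the outcome. Suppose that for every fixed sequence of menus and skips, its Bayesian regret against the best distribution in each menu is at most $R$.

**Theorem 6.1.** *Suppose the problem has finitely many outcomes and admits such a menu learner. Then some algorithm is BIC with an $\epsilon$-pilot and has regret $O\big((R\log T+1)\log(2/\epsilon)\big)$.*

*Proof.* Use the notation of Section 3.2 with $m=\max(2,\lceil\log_2T\rceil)$. Fix the pilot probability to be $2p_0/(1+p_0)\le2^{2-L}\le\epsilon$. Algorithms are mixtures of finitely many deterministic plans, so the optimal BIC regret is the value of a linear program. By duality, it suffices to fix multipliers $\lambda^t\ge0$ for all rounds and exhibit an algorithm whose regret minus weighted BIC slack satisfies the bound.

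Draw the level and the dictated rounds as in Algorithm 1. In round $t$, level $j$ picks an action $X_{j,t}$ as described below. Dictated rounds play $X_{0,t}$. Other rounds recommend as in Lemma 3.4, using $\lambda^t$. By that lemma, the regret minus weighted slack is at most
$$\sum_t\frac1{1+p_0}\Big(p_0\,e_{0,t}+\sum_{j=0}^Le_{j,t}\Big)\le\sum_t\sum_{j=0}^Le_{j,t}.$$

Each level obtains its picks from the menu learner. After each pick, the round is declared *active* with some probability $h$, independently of the pick, the past and $\theta$. In an active round the learner receives its feedback. In an inactive round we rewind it and tell it to skip. Its expected regret over the active rounds is at most $R$. So the expected regret of its picks over all rounds is at most $R/h$.

At level $0$, the menu is $\mathcal A$ and the active rounds are the dictated ones. Hence $\sum_te_{0,t}\le2R$.

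At level $j\ge1$, let $\omega_j(u)=\nu_j(u)(1-u)\,\mathbf 1\{c_j/2\le u<c_j\}$ and $w_j=\int\omega_j$. The menu contains, for each action $a$, the distribution
$$y_a=w_j^{-1}\int\omega_j(u)\,P_u(a,\cdot)\,du,$$
and $X_{j,t}$ is the index of the distribution picked. By (3.4), $\omega_j\le3m\,k_j/p_j$. After drawing $u$, declare the round active with probability $p_j\,\omega_j(u)/(3m\,k_j(u))$. Then $h=w_j/(3m)$, and in an active round the recommended action has law $y_{X_{j,t}}$, as the learner requires.

Finally,
$$0\le(W_j\mu_t)(a)-w_j\langle y_a,\mu_t\rangle\le\Pr[\xi_j<c_j/2]=2^{-m}.$$
Therefore $\sum_te_{j,t}\le w_jR/h+T2^{-m}\le3mR+1$. The total is at most $2R+L(3mR+1)$. ∎

## Appendix A. Certificates: Proof of Corollary 3.3

The arguments here are standard [15, 18, 19, 20, 26]. We include them to verify that they hold for an arbitrary map $y$ in (C1).

### A.1 Tools

**Lemma A.1.** *Let $\bar\mu_t$ and $w_t$ be bounded functions determined by $\mathcal H_t$. Suppose that under every algorithm and for each $t$, with probability at least $1-\delta/2$ we have $|\mu_t(a)-\bar\mu_t(a)|\le w_t(a)$ for all $a$. Then (C1) holds with $b_t=4w_t^2$.*

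*Proof.* The same guarantee holds for $\tilde\mu_t$, since $(\tilde\theta,\mathcal H_t)$ has the law of $(\theta,\mathcal H_t)$. So $\tilde\mu_t-\mu_t\le2w_t$ everywhere, except with probability $\delta$. Evaluate at $\tilde A$ and apply Jensen's inequality. ∎

**Lemma A.2.** *Suppose the functions $(t,a)\mapsto\mu_{t,\theta}(a)$ have a sup-norm $\zeta$-cover by $N$ functions with values in $[0,1]$. Then every algorithm satisfies $\mathbb E\sum_tv_t(A_t)\le2\ln N+\zeta^2T$.*

*Proof.* Predict each reward by exponentially weighted averaging over the cover, and call the prediction $\hat r_t$. For square loss on $[0,1]$, this forecaster has regret at most $2\ln N$ on every sequence [2, Section 3.3]. Compare it with the element of the cover closest to the truth, take expectations and cancel the noise variance. This gives
$$\mathbb E\sum_t(\hat r_t-\mu_t(A_t))^2\le2\ln N+\zeta^2T.$$
The posterior mean has no larger squared error than $\hat r_t$. ∎

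**Lemma A.3.** *If for each $t$ the vectors $\mu_{t,\theta}$ span a space of dimension at most $d$, then (C1) holds with $b_t=d\,v_t$ and $\delta=0$.*

*Proof.* Condition on $\mathcal H_t$. By diagonalizing the posterior covariance, write $\mu_{t,\theta}(a)-\hat\mu_t(a)=\langle\psi(\theta),\phi(a)\rangle$ almost surely. Here $\psi$ has at most $d$ coordinates, which are orthonormal under the posterior. Then $v_t(a)=\|\phi(a)\|^2$, and Cauchy–Schwarz gives
$$\mathbb E\langle\psi(\tilde\theta),\phi(\tilde A)\rangle\le\sqrt{d\,\mathbb E\,v_t(\tilde A)}.$$
Average over histories using Jensen's inequality. ∎

### A.2 The five models

**(a)** Let $\bar\mu_t(a)$ be the sample mean of arm $a$ (zero if unsampled), and let $n_t(a)$ be its number of samples. By Hoeffding's inequality and a union bound, Lemma A.1 applies with $w_t(a)^2=\ln(4KT^2)/(1+n_t(a))$ and $\delta=1/T$. Summing the bonuses gives $B=O(K\log^2(KT))$.

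**(b)** The reward functions lie in the sup-norm unit ball of a space of dimension at most $d$. So they have a $T^{-1/2}$-cover by at most $(1+2\sqrt T)^d$ of their own members. Lemmas A.2 and A.3 give $B=O(d^2\log T)$ and $\delta=0$. Both lemmas allow additional feedback.

**(c)** Lemmas A.2 and A.3, with $\zeta=0$ and $d=K$, give $B=2K\ln|\mathcal F|$ and $\delta=0$.

**(d)** Russo and Van Roy [18] construct least-squares confidence sets $\mathcal F_t\subset\mathcal F$ with two properties, for some $\beta=O(\log(NT))$. First, with probability at least $1-1/(2T)$, they all contain the true function. Second, let $w_t(a)=\sup_{f,f'\in\mathcal F_t}(f-f')(z_t,a)$. For every action sequence and every $\zeta\ge1/T$, the width $w_t(A_t)$ exceeds $\zeta$ in at most $(4\beta/\zeta^2+1)\,d$ rounds.

Integrating over $\zeta$ gives $\sum_tw_t(A_t)^2=O(\beta d\log T)$. Apply Lemma A.1 with $\delta=1/T$.

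**(e)** For a triple $\tau=(\text{step},\text{state},\text{move})$, let $Q_\theta(\tau)$ be the joint law of the reward and the next state. Let $n_t(\tau)$ count the visits to $\tau$ before episode $t$. Apply Hoeffding's inequality with a union bound over triples, counts and the $2^{2S}$ sets of outcomes. For some $\ell=O(S+\log(HKT))$, with probability at least $1-1/(2T)$, every $Q_\theta(\tau)$ is within total variation $\sqrt{\ell/(1+n_t(\tau))}$ of its empirical estimate. The same holds for $\tilde\theta$.

When both events occur, coupling the two trajectories shows that every policy $a$ satisfies
$$\tilde\mu_t(a)-\mu_t(a)\le\mathbb E_{\theta,a}\sum_{h\le H}2\sqrt{\ell/(1+n_t(\tau_h))},$$
where $\tau_1,\dots,\tau_H$ is the trajectory of $a$ under $\theta$. Define
$$b_t(a)=4H\ell\;\mathbb E\Big[\,\mathbb E_{\theta,a}\sum_{h\le H}\frac1{1+n_t(\tau_h)}\ \Big|\ \mathcal H_t\Big].$$
Since $\tilde A$ is independent of $\theta$ given $\mathcal H_t$, Cauchy–Schwarz gives (C1) with $\delta=1/T$. Each of the $HSK$ triples is visited at most once per episode. So (C2) holds with $B=4H^2SK\ell\,(1+\ln T)$.

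In each case, Theorem 3.1 completes the proof. ∎
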